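# BIPARTITION INEQUALITIES AND THE FACETS OF THE SYMMETRIC TRAVELLING SALESMAN POLYTOPE

Claude

*Autonomous unpublished manuscript*

Grötschel and Pulleyblank (1986) proved that clique tree inequalities induce facets of the symmetric travelling salesman polytope. The bipartition inequalities of Boyd and Cunningham (1991) allow handles and teeth to intersect in a pattern that is not a tree, and allow teeth that are covered by handles. They are valid, but need not induce facets.

We give a necessary and sufficient condition for a bipartition inequality to induce a facet. The condition becomes explicit, and testable in polynomial time, in two cases: when no tooth meeting three or more handles lies on a cycle of the intersection graph (this includes the clique trees), and when every handle meets a pendent tooth. In general, recognizing the facet inducing bipartition inequalities is NP-complete, even if each tooth meets at most three handles.

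## 1. Introduction and notation.

Cutting plane methods for the travelling salesman problem rely heavily on inequalities built from two families of node sets, handles and teeth. Grötschel and Pulleyblank (1986) showed that the inequalities of clique trees, in which these sets intersect in the pattern of a tree, induce facets. Boyd and Cunningham (1991) extended the inequalities to arbitrary patterns. We determine which members of this larger class induce facets.

The paper has three parts. The characterization, Theorem 2.5, is proved in §§3–5. In §6 we evaluate it for two large classes, one of which contains all clique trees with at least two handles. In §7 we show that no polynomial test covers all cases unless P = NP.

Let $K_n=[V,E]$ be the complete graph on $n$ *nodes*; auxiliary graphs will have *vertices*. For $S\subseteq V$, the sets $E(S)$ and $\delta(S)$ consist of the edges with two ends and with exactly one end in $S$. We write $x(F)=\sum_{e\in F}x_e$. A *tour* is a hamiltonian cycle of $K_n$. A path may consist of a single node.

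## 2. The travelling salesman polytope and bipartition inequalities.

Let $Q_T^n$ be the convex hull of the incidence vectors of tours. Its affine hull is defined by the *degree equations* $x(\delta(v))=2$, $v\in V$ (Grötschel and Padberg 1979). So a nonempty proper face induced by $c^{\mathrm T}x\ge c_0$ is a facet if and only if every linear function constant on it is a linear combination of $c^{\mathrm T}x$ and the *degree functions* $x(\delta(v))$.

**DEFINITION 2.1.** A *bipartition system* consists of a nonempty family of pairwise disjoint subsets of $V$, the *handles*, and a family of pairwise disjoint subsets of $V$, the *teeth*, such that

(1) each handle meets an odd number, at least three, of teeth;

(2) each tooth meets some handle and is contained in no handle.

The *intersection graph* $G$ has the handles and teeth as vertices, and an edge $HT$ whenever handle $H$ meets tooth $T$. Degrees in $G$ are denoted by $d(\cdot)$. A tooth is *pendent* if $d(T)=1$, and *degenerate* if it is covered by the handles. Put $\beta_T=d(T)/(d(T)-1)$ if $T$ is degenerate, and $\beta_T=1$ otherwise. The *bipartition inequality* is

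$$c^{\mathrm T}x:=\sum_H x(\delta(H))+\sum_T\beta_T\,x(\delta(T))\ \ge\ \sum_H(d(H)+1)+2\sum_T\beta_T. \tag{2.2}$$

By the degree equations it is equivalent to

$$\sum_H x(E(H))+\sum_T\beta_T\,x(E(T))\le\sum_H\Big(|H|-\frac{d(H)+1}{2}\Big)+\sum_T\beta_T(|T|-1). \tag{2.3}$$

If $G$ is a tree and no tooth is degenerate, (2.3) is the clique tree inequality.

With one handle, (2.2) is a comb inequality. With two complementary handles, it is twice a comb inequality. Comb inequalities induce facets (Grötschel and Padberg 1979), so these cases are settled. We call all other systems *proper*.

We recall the closest earlier work. Boyd and Cunningham (1991) proved validity and showed that their inequalities are needed to describe $Q_T^7$. Cunningham and Wang (2000) studied bipartition inequalities for restricted 2-factor polytopes. They obtained some properties that apply to $Q_T^n$, and a facet characterization for the triangle-free 2-factor polytope. Boyd, Cunningham, Queyranne and Wang (1995) proved that ladder inequalities, which strengthen certain two-handle bipartition inequalities by an extra term, induce facets. Other generalizations of clique trees use nested handles (Naddef 1992) or compositions of path inequalities (Naddef and Rinaldi 1993, 2007). We know of no earlier facet characterization of (2.2) for $Q_T^n$.

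Let $Z$ be the set of nodes lying in no handle and no tooth.

**DEFINITION 2.4.** A *pruning* is a spanning subgraph $P$ of $G$ in which each tooth has degree $\min\{d(T),2\}$ and each handle has lost at most one edge. A handle that has lost no edge is *intact*. Form $P^+$ by adding a vertex $o$ and joining it to the intact handles and the pendent teeth. These are the vertices of odd degree in $P$.

Let $HT$, $H'T'$ be disjoint edges of $G$ (that is, $H\ne H'$ and $T\ne T'$), with $H$ and $H'$ intact. Form $P[HT,H'T']$ from $P^+$ by deleting the four edges of the path $T,H,o,H',T'$ and adding the edge $TT'$. If $Z=\emptyset$ and $o$ has become isolated, delete $o$ as well.

All degrees in $P^+$ and in $P[HT,H'T']$ are even.

**THEOREM 2.5.** *The inequality of a proper bipartition system induces a facet of $Q_T^n$ if and only if*

(F1) *deleting all degenerate teeth from $G$ leaves a connected graph, and*

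(F2) *for every two disjoint edges $HT$, $H'T'$ of $G$ there is a pruning $P$, with $H$ and $H'$ intact, such that $P[HT,H'T']$ is connected.*

The proof does not use the clique tree theorem. Several of its ingredients have precedents. Noninductive validity proofs, to which the count in Lemma 3.1 is related, are due to Naddef and Pochet (2001); see also Cook, Espinoza and Goycoolea (2010). The use of Eulerian graphs goes back to the graphical relaxation of Cornuéjols, Fonlupt and Naddef (1985). The last step of §4 is a node-cloning argument of the kind used by Naddef and Rinaldi (1993). The necessity of (F1) is related to Cunningham and Wang's treatment of degenerate teeth that disconnect a system, and we claim no priority for it.

## 3. Validity, construction of tight tours.

Let $O$ be the set of nodes in no handle. The handles and $O$ are the *regions*; we identify $O$ with the vertex $o$. The nonempty sets of the following four kinds partition $V$ and are called *atoms*:

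- the *cells* $H\cap T$;
- the *cores* $T^\circ=T\cap O$;
- the sets $H^\circ$ of nodes of $H$ lying in no tooth;
- the set $Z$.

Permuting the nodes of an atom does not change $c$. An edge is *free* if no tooth contains both its ends. A free edge in $\delta(H)$ is an *exit* of $H$. A tour is *tight* if it satisfies (2.2) with equality.

Fix a tour $C$. The *segments* of a tooth $T$ are the maximal subpaths of $C$ inside $T$. For a cell $H\cap T$, let $e(H,T)$ count the edges of $C$ between $H\cap T$ and $T\setminus H$. The cell is *detached* if $e(H,T)=0$ and *terminal* if $e(H,T)=1$. Let $m(H)$ and $m(T)$ count the detached cells in $H$ and in $T$.

**LEMMA 3.1.** *Every tour $C$ satisfies, for all handles $H$ and teeth $T$,*

$$|C\cap\delta(H)|+2m(H)\ge d(H)+1, \tag{3.2}$$

$$\beta_T\,(|C\cap\delta(T)|-2)\ge 2m(T). \tag{3.3}$$

*Hence (2.2) is valid, and $C$ is tight exactly when all of these are equations. A tight tour has the following properties.*

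(a) *For each handle, either $C$ contains exactly one of its exits and all its cells are terminal, or $C$ contains none of its exits and exactly one of its cells is nonterminal. Always $e(H,T)\le2$.*

(b) *The nodes of $T$ outside detached cells, if there are any, form a single segment, the* main segment. *A cell is terminal exactly when it contains just one of the two ends of the main segment. In a degenerate tooth, all cells are detached or none is.*

(c) *Suppose a subpath $\pi$ of $C$ has node set $H\cap T$ and both its neighbours on $C$ lie outside $H$. Then $C$ contains a free edge joining two different atoms of $H\setminus T$.*

PROOF. If $C$ contains $k$ exits of $H$, the left side of (3.2) equals

$$d(H)+k+\sum_{T:\,T\cap H\ne\emptyset}|e(H,T)-1|.$$

This number is even and $d(H)$ is odd, which gives (3.2) and (a).

The tooth $T$ has $s=|C\cap\delta(T)|/2$ segments, and each detached cell is a union of segments. If the detached cells do not cover $T$, then $s\ge m(T)+1$. So (3.3) holds, and equality requires $s=m(T)+1$ and, for degenerate $T$, also $m(T)=0$. If they cover $T$, then $T$ is degenerate and $s\ge d(T)=m(T)$, so (3.3) holds again. Moreover, $e(H,T)$ is odd exactly when the cell contains just one end of the main segment. Together with $e(H,T)\le 2$ this proves (b). Summing (3.2) and (3.3) gives (2.2).

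In (c), either $\pi$ is incident with an exit or its cell is nonterminal. By (a), any other cell of $H$ is terminal and is incident with no exit of $H$ in $C$. The free edge of $C$ at the end of the main segment in that cell is as required. ∎

A path or tour is *atomic* if it runs through every atom it meets completely and without interruption.

**CONSTRUCTION 3.4.** Let $P$ be a pruning with an intact handle, and let $W$ be an Euler tour of $P^+$. Each tooth $T$ occurs once in $W$, between two regions $R$ and $R'$. Cover $T$ by any atomic path that starts in $R\cap T$ and ends in $R'\cap T$. Arrange these paths in the cyclic order given by $W$. Insert a path covering $H^\circ$ at any one visit of $W$ to $H$, and a path covering $Z$ at any one visit to $o$, whenever these sets are nonempty. Join consecutive paths.

The result is an atomic tour that crosses each tooth cut twice. It crosses $\delta(H)$ once for each edge of $P^+$ at $H$. If $H$ has lost the edge $HT$, there are two further crossings inside $T$. The total is $d(H)+1$ in either case, so the tour is tight.

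To check modifications of tours, let $\rho(yz)$ be the number of handles containing exactly one of $y,z$, and put

$$w(yz)=\begin{cases}\rho(yz)&\text{if } yz \text{ is free},\\ \rho(yz)-2\beta_T&\text{if } y,z\in T.\end{cases} \tag{3.5}$$

Then $c-w$ is a combination of degree functions. So a change that preserves $w(C)$ preserves tightness.

In the situation of Lemma 3.1(c), to *park* $\pi$ is to insert it into the edge provided there. The edge removed and the two edges added by this insertion are free edges inside $H$, on which $w=0$.

**LEMMA 3.6.** *Suppose a tight tour contains the subpath $v,\pi,t$, where $\pi$ has node set $H\cap T$, $t\in T^\circ$ and $v\notin H\cup T$. Replacing this subpath by the edge $vt$ and parking $\pi$ gives a tight tour.*

PROOF. The edge from $v$ to $\pi$ has $w$-value $w(vt)+1$. The edge from $\pi$ to $t$ has $w$-value $-1$. ∎

## 4. Systems satisfying the conditions induce facets.

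Throughout this section the system is proper and satisfies (F1) and (F2). In particular, every handle shares a nondegenerate tooth with another handle. Three lemmas precede the main proof. The first supplies the tours we need.

**LEMMA 4.1.** *Let $H$ meet $T$, and let $v\notin H\cup T$. There is an atom $B\ne H\cap T$ of $T$ with the following property. For every atomic path covering $T$ from $H\cap T$ to $B$, some tight atomic tour contains $v$ followed by this path.*

*The atom $B$ is a cell if $d(T)\ge2$. It is $H'\cap T$ if $v$ lies in a handle $H'$ meeting $T$.*

PROOF. In each case we use Construction 3.4 with $H$ intact, and $B$ is determined by the other neighbour of $T$ in $P^+$. If $v$ lies in a handle, that handle will also be intact. This gives the assertions on $B$. Note that an Euler tour of $P^+$ visits every handle at least twice.

*Case 1: $v$ lies in a cell $H'\cap T'$.* Take $P$ from (F2). An Euler tour of $P[HT,H'T']$ yields one of $P^+$ containing $T,H,o,H',T'$ consecutively. If $Z\neq\emptyset$, it has another visit to $o$. Place $H^\circ$, $H'^\circ$ and $Z$ at other visits, and start the path through $T'$ at $v$.

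*Case 2: $v\in H'^\circ$ or $v\in Z$.* If $v\in Z$, choose any handle $H'\ne H$. Choose $T'\ne T$ meeting $H'$. Proceed as in Case 1, but place the atom of $v$ between $T$ and $T'$, starting at $v$.

*Case 3: $v\in T'^\circ$, and $T'$ meets a handle $H'\ne H$.* Use Case 1 for the cell $H'\cap T'$. Let the path through $T'$ visit $T'^\circ$ as its second atom, starting at $v$. Then apply Lemma 3.6 to $H'\cap T'$.

*Case 4: $v\in T'^\circ$, and $T'$ meets only $H$.* Let $H'\ne H$ share a tooth $T^*$ with $H$. By (F2) there is a pruning with $H,H'$ intact and $P^+$ connected. Replace the three edges of the path $T,H,o,T'$ by an edge $TT'$. The path $T,T',H$ remains, so $H$ is still connected to $T^*$, even if $T^*=T$. The path $T^*,H',o$ also remains. Thus the new graph is connected, and its degrees are even. It yields an Euler tour of $P^+$ containing $T,H,o,T'$ consecutively and visiting $o$ again. Finish as in Case 1. ∎

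**LEMMA 4.2.** *Let $\mu$ be a matching of at least two edges in the complete graph on a set $Y$, and call the other edges* open. *Let $f$ be a function on the open edges with the same sum on all hamiltonian cycles containing $\mu$.*

(a) *If $ay,az,by,bz$ are the four edges of an open 4-cycle, then $f(ay)-f(az)=f(by)-f(bz)$.*

(b) *If $|Y|\ge5$, there is $q:Y\to\mathbb R$ with $f(yz)=q(y)+q(z)$ for all open edges $yz$.*

PROOF. (a) Suppose first that $|Y|=4$ or that one of $ab,yz$ is open. Then $Y$ can be covered by two disjoint paths which together contain $\mu$, one from $a$ to $b$ and one from $y$ to $z$. Each of $\{ay,bz\}$ and $\{az,by\}$ completes them to a hamiltonian cycle, which gives the identity. In the remaining case, take a fifth node $a'$ and apply the first case to $a,a'$ and to $a',b$.

(b) There is an open triangle $\Delta$. Define $q$ on $\Delta$ by the three required equations. Any other node $y$ has open edges to at least two nodes $a\in\Delta$. By (a), $f(ya)-q(a)$ is the same for these; call it $q(y)$. For an open edge $yz$ disjoint from $\Delta$, choose distinct $a,b\in\Delta$ with $ya,zb$ open, and apply (a) to the cycle $y,z,b,a$. ∎

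**LEMMA 4.3.** *Let $f\in\mathbb R^E$ have the same sum on all tight tours, and let $H$ be a handle. There is $p:H\to\mathbb R$ such that*

(a) *$f(yz)=p(y)+p(z)$ for all free edges $yz$ inside $H$;*

(b) *for each $v\notin H$, the value $f(vy)-p(y)$ is the same for all $y\in H$ with $vy$ free.*

PROOF. 1. Call $X\subseteq H$ a *transversal* if it consists of $H^\circ$ and one node from each cell of $H$. Fix $X$.

Consider a tight tour containing an exit of $H$, with outer end $v$. Delete all its free edges that meet $H$. By Lemma 3.1(a),(b), there remain the isolated nodes of $H^\circ$ and $(d(H)+1)/2$ paths, whose ends are $v$ and one node from each cell of $H$. After permuting nodes within cells, these ends lie in $Y=X\cup\{v\}$. The paths define a matching $\mu$ on $Y$.

If $v$ shares a tooth with $y\in X$, then $v$ and $y$ are the ends of its main segment, so $vy\in\mu$. Hence all open edges are free. The function $w$ vanishes on those inside $X$ and is constant on those at $v$. Every hamiltonian cycle on $Y$ containing $\mu$ therefore gives a tight tour, and Lemma 4.2 applies.

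By Lemma 4.1, such a tour exists for every $v\notin H$. Moreover, for any $y\in X$ with $vy$ free, it can be chosen with $vy$ open. For $y\in H^\circ$ this is automatic; otherwise take a tour containing $vy$.

2. We find $p_X:X\to\mathbb R$ which satisfies (a) on $X$ and for which, in each of these tours, $f(vy)-p_X(y)$ is constant over the open edges $vy$.

If $|X|=3$, define $p_X$ by (a). The second property is then Lemma 4.2(a).

If $|X|\ge4$, let $q,q'$ come from Lemma 4.2(b) for two of the tours, with matchings $\mu,\mu'$. The graph formed by $\mu\cup\mu'$ on $X$ is bipartite, has maximum degree at most two, and leaves the nodes of $H^\circ$ isolated. Since $d(H)\ge5$ or $H^\circ\ne\emptyset$, it has three pairwise nonadjacent nodes, and on these $q=q'$. Every other node of $X$ is nonadjacent to one of the three, so $q=q'$ on $X$. Let $p_X$ be this common restriction.

For $y\in X\cap T$, a tour with $v\in T\setminus H$ makes all edges from $y$ to the rest of $X$ open. Edges inside $H^\circ$ are always open. So (a) holds on $X$.

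3. Fix $v$. Each tour leaves at most one edge from $v$ to $X$ not open, and $|X|\ge3$. So the constants of part 2 agree for all tours with this $v$. By the end of part 1, (b) holds on $X$.

4. Let the transversals $X,X'$ differ only in the cell $H\cap T$. By (b) with $v\in T\setminus H$, the difference $p_X-p_{X'}$ is constant on $X\cap X'$. By (a) for two nodes of $X\cap X'$, the constant is zero. Changing one cell at a time, we see that $p(y):=p_X(y)$ does not depend on the transversal $X$ containing $y$.

Every free edge inside $H$ lies in a transversal, so (a) follows. Statement (b) follows too: two nodes of the same cell can be compared through a node of another cell whose tooth does not contain $v$. ∎

**THEOREM 4.4.** *If a proper bipartition system satisfies* (F1) *and* (F2), *then (2.2) induces a facet of $Q_T^n$.*

PROOF. 1. The face is nonempty by Lemma 4.1. It is proper by Lemma 5.1 below, whose proof is independent of this section. Let $f$ be constant on tight tours. We reduce $f$ to zero by subtracting multiples of $w$ and of degree functions.

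By Lemma 4.3 we may assume that $f=0$ on free edges inside handles. We may also assume that, for $v\notin H$, all free edges from $v$ to $H$ have a common value $g(H,v)$. In particular, parking a path adds to $f$ only the values of the path's own edges.

For $v,v'$ in a handle $H'\ne H$, some $y\in H$ shares a tooth with neither. Then $g(H,v)=g(H',y)=g(H,v')$. So all free edges between $H$ and $H'$ have a common value $g(H,H')$.

2. *Nondegenerate teeth.* Let $H$ meet a nondegenerate tooth $T$, and let $a\in H\cap T$, $t\in T^\circ$, $v\notin H\cup T$. Lemma 4.1 gives a tight tour containing $v,\pi,t$, where $\pi$ covers $H\cap T$ and ends at $a$. Lemma 3.6 yields

$$g(H,v)+f(at)=f(vt). \tag{4.5}$$

Thus $f(at)$ does not depend on $a\in H\cap T$; call it $\varphi(H,t)$.

Suppose $T$ meets another handle $H'$, and let $b\in H'\cap T$. We may arrange that the path through $T$ begins with the atoms $H\cap T$, $T^\circ$, $H'\cap T$, and passes from the second to the third by the edge $tb$. To do so, take $v\in H'\setminus T$ if $d(T)=2$. Otherwise take $v\notin T$ in a third handle meeting $T$.

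Apply Lemma 3.6. Instead of parking $\pi$, we can also insert it into $tb$, with $a$ next to $b$. This too gives a tight tour, since the new edges have $w$-values $-1$ and $0$ while $w(tb)=-1$. Comparing the two tours,

$$\varphi(H,t)+f(ab)=\varphi(H',t).$$

The same holds with $H$ and $H'$ exchanged. So $f(ab)=0$ and $\varphi(H,t)=\varphi(H',t)$.

Subtracting a multiple of the degree function of each core node, we may now assume $\varphi=0$. Then $f$ vanishes between different atoms of each nondegenerate tooth, and (4.5) becomes

$$f(vt)=g(H,v)\qquad(H\cap T\ne\emptyset,\ t\in T^\circ,\ v\notin H\cup T). \tag{4.6}$$

3. *Free edges between handles.* Call two handles *linked* if they share a nondegenerate tooth $T$. Let $H,H''$ be linked and let $H'$ be a third handle. Then (4.6) with $v\in H'\setminus T$ gives $g(H,H')=g(H'',H')$.

Along a path $H_0,\dots,H_k$ of linked handles we therefore have $g(H_0,H_k)=g(H_0,H_1)$. For $k\geq2$ we also have $g(H_0,H_1)=g(H_0,H_2)=g(H_1,H_2)$. By (F1), all the numbers $g(H,H')$ have one value $\gamma$.

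Let $\tilde w$ be $w$ plus the degree functions of all core nodes. It vanishes on free edges inside handles and on edges from the core of a tooth to its cells. It equals 2 on free edges between different handles. Subtracting $\gamma\tilde w/2$ from $f$ thus preserves our normalizations, and hence all identities obtained so far. We may assume $\gamma=0$.

4. *Free edges meeting $O$.* Let $t\in T^\circ$ and let $H'$ be a handle. If $T$ meets a handle $H\ne H'$, then (4.6) with $v\in H'\setminus T$ gives $g(H',t)=0$.

Otherwise $T$ meets only $H'$. Choose a nondegenerate tooth $T^*$ meeting $H'$ and another handle, and let $t^*$ lie in its core. Using (4.6) for $T^*$ and then for $T$,

$$g(H',t)=f(tt^*)=g(H',t^*)=0.$$

By (4.6), $f$ now also vanishes between different cores.

For $z\in Z$, (4.6) shows that $g(H,z)$ is the same for linked handles, and hence for all handles. Subtract a multiple of the degree function of $z$ to make it zero. By (4.6), $f$ then vanishes between $z$ and the cores. So $f=0$ on every free edge joining different atoms.

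5. *Degenerate teeth.* Let $T$ be degenerate. List the handles meeting it in any order $H_1,\dots,H_d$, and let $\pi_i$ be any path covering $H_i\cap T$. Take $v\in H_d\setminus T$. By Lemma 4.1, some tight tour contains $v,\pi_1,\dots,\pi_d$.

Replace this subpath by $v,\pi_d$, and park $\pi_1,\dots,\pi_{d-1}$. The new edge at $v$ is a free edge inside $H_d$. The $w$-value falls by

$$2+(d-1)(2-2\beta_T)=0,$$

so the new tour is tight. Hence $f$ has sum zero on the $d-1$ edges joining consecutive paths $\pi_i$.

Add the edge from the end of $\pi_d$ to the start of $\pi_1$, obtaining a list of $d$ joining edges. Applying the argument to all cyclic shifts shows that any $d-1$ entries of the list have sum zero. So each has value zero. Every edge between two cells of $T$ occurs in such a list.

6. *Edges inside atoms.* We now have $f=0$ between different atoms and inside each $H^\circ$. Let $a,a'$ be distinct nodes of a cell, a core or $Z$; call this atom $A$. Choose nodes $u,v\notin A$ as follows.

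- If $A=H\cap T$, take $u$ in another cell of $H$, and $v\in T\setminus H$.
- If $A=T^\circ$, take $u\in H\cap T$ and $v\in H'\cap T'$, where $HT,H'T'$ are disjoint edges of $G$.
- If $A=Z$, do the same for any two disjoint edges of $G$.

No handle or tooth contains both $u$ and $v$, and each one containing $a$ contains one of them. Hence $c(ua)+c(av)=c(uv)$.

By Lemma 4.1 there is a tight atomic tour through $uv$. After permuting $A$, its passage through $A$ ends with $a',a$. Moving $a$ from there into the edge $uv$ preserves tightness and changes the $f$-value by $-f(aa')$. So $f(aa')=0$, and $f=0$. ∎

## 5. Necessity of the conditions.

In this section the system is an arbitrary proper one. Let $T_1,T_2$ be distinct teeth meeting a handle $H$. Choose

$$a\in H\cap T_1,\quad b\in H\cap T_2,\quad z\in T_1\setminus H,\quad y\notin H\cup T_1\cup T_2 .$$

A third tooth meeting $H$ shows that $y$ exists. Define the linear functional $L(f)=f(ay)+f(bz)-f(ab)-f(yz)$.

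**LEMMA 5.1.** *The functional $L$ vanishes on all degree functions and on all functions $x(\delta(T))$, and $L(c)>0$. In particular, the face induced by (2.2) is proper. For each $H$, the choices can be made so that $L$ is 2 on $x(\delta(H))$ and 0 on the cuts of all other handles.*

PROOF. On $x(\delta(S))$, the value of $L$ is $2$ if $S$ separates $\{a,b\}$ from $\{y,z\}$. It is $-2$ if $S$ separates $\{a,y\}$ from $\{b,z\}$, and $0$ otherwise. So it is 0 for single nodes and teeth, and 2 for $H$. For another handle it is 2 if that handle contains both $y$ and $z$, and 0 otherwise.

Fix $T_1$. Every $z\in T_1\setminus H$ and $y\notin H\cup T_1$ can be used with a suitable $T_2$. If all such pairs lay in a common handle, $V\setminus H$ would be a handle, and the system would not be proper. ∎

**PROPOSITION 5.2.** *If (2.2) induces a facet, then* (F1) *holds.*

PROOF. Suppose not. Let $\mathcal K$ be the set of handles in one component of the graph in (F1). Some handle lies outside $\mathcal K$. Sum the equations (3.2) over $\mathcal K$ for a tight tour, and group the detached cells by teeth.

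A nondegenerate tooth meeting a member of $\mathcal K$ contributes $2m(T)=x(\delta(T))-2$. By Lemma 3.1(b), a degenerate tooth meeting $k$ members of $\mathcal K$ contributes

$$\frac{2k\,m(T)}{d(T)}=\frac{k\,(x(\delta(T))-2)}{d(T)-1}.$$

So a function of the form $\sum_{H\in\mathcal K}x(\delta(H))+\sum_T\beta'_T\,x(\delta(T))$ is constant on the facet. It equals $\lambda c^{\mathrm T}x$ plus a combination of degree functions. Lemma 5.1 gives $\lambda=1$ for a handle in $\mathcal K$ and $\lambda=0$ for a handle outside, a contradiction. ∎

**PROPOSITION 5.3.** *If (2.2) induces a facet, then* (F2) *holds.*

PROOF. Let $HT,H'T'$ be disjoint edges of $G$, and let $u\in H\cap T$, $v\in H'\cap T'$. If no tight tour contains $uv$, then $x_{uv}$ equals $\lambda c^{\mathrm T}x$ plus a combination of degree functions. Applying $L$ for $H$, with $T_1,T_2\ne T$, gives $\lambda=0$. Then $x_{uv}$ is constant on all tours, which is absurd. So some tight tour $C$ contains $uv$.

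Keep the edges of $G$ whose cells are terminal for $C$. By Lemma 3.1, each tooth keeps at most two edges and each handle loses at most one. *Restore* further edges until each tooth has degree $\min\{d(T),2\}$. This gives a pruning $P$.

Every handle with an exit in $C$ is intact; this includes $H$ and $H'$. A handle incident with a restored edge is also intact, and differs from $H$ and $H'$. Let $M$ be $P[HT,H'T']$ before any deletion of $o$. We make two observations.

(i) *If a free edge of $C$ other than $uv$ joins two different regions, they are connected in $M$.* Indeed, a handle among them is intact, and by Lemma 3.1(a) it is neither $H$ nor $H'$. So it is adjacent to $o$.

(ii) *Suppose a segment of a tooth $U$ has exactly one end in the region $R$, and $(R,U)\ne(H,T),(H',T')$. Then $U$ and $R$ are connected in $M$.* The segment must be the main one. If $R$ is a handle, its cell is terminal and $RU$ is an edge of $M$. If $R=O$, then either $U$ is pendent and adjacent to $o$, or $U$ has a restored edge $H''U$ and $U,H'',o$ is a path of $M$.

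The main segments of $T$ and $T'$ start at $u$ and $v$. Their far ends lie outside $H$ and $H'$ respectively. Follow $C$ between these far ends, avoiding $uv$. By (i) and (ii), all regions containing an end of a free edge of $C$ other than $uv$ lie in one component $K$ of $M$.

Each handle has at least two terminal cells, so $K$ contains all handles. It contains $o$ if $Z\ne\emptyset$. It contains $T$ and $T'$ by (ii), and all other teeth because they are adjacent to handles. Finally, it contains $o$ whenever $o$ is not isolated. Hence $P[HT,H'T']$ is connected. ∎

Theorem 4.4 and Propositions 5.2 and 5.3 prove Theorem 2.5.

## 6. Two classes with explicit conditions.

Call a tooth *branching* if $d(T)\ge3$. Call two handles *twins* if each meets exactly one tooth that the other does not meet. Twins share at least two teeth. The two handles of a ladder are the familiar example.

**LEMMA 6.1.** (a) *If there are twins,* (F2) *fails.*

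(b) *Let $H,H'$ be handles that are not twins and do not meet exactly the same teeth. Let $P$ be a pruning with $H,H'$ intact, in which every other handle is connected to $o$ in $P^+-\{H,H'\}$. Then $P[HT,H'T']$ is connected for all disjoint edges $HT,H'T'$.*

PROOF. (a) Let $T,T'$ be the unshared teeth of the twins $H,H'$. If $H,H'$ are intact in $P$, they are the only neighbours in $P^+$ of their shared teeth. So $H$, $H'$ and the shared teeth form a component of $P[HT,H'T']$ that omits $T$.

(b) There is a third handle or a pendent tooth, so $o$ is not isolated. Its component contains all other handles and all pendent teeth. Suppose it omits $H$, and let $K$ be the component of $H$. Then each tooth in $K$ has the neighbours $H$ and $H'$ in $P$.

Thus every tooth meeting $H$, except possibly $T$, meets $H'$. One of these teeth differs from $T$ and $T'$, so $H'\in K$. In the same way, every tooth meeting $H'$, except possibly $T'$, meets $H$. As both degrees are odd, $H$ and $H'$ are twins or meet the same teeth, a contradiction.

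So $H$, and likewise $H'$, is connected to $o$. Every tooth retains an edge to a handle or to $o$. ∎

**THEOREM 6.2.** *Consider a proper system in which no branching tooth lies on a cycle of $G$. Its inequality induces a facet if and only if*

(1) (F1) *holds;*

(2) *there are no twins;*

(3) *$Z=\emptyset$ in case there are exactly two handles and no pendent tooth.*

PROOF. Necessity of (1) and (2) is already proved. In the case described in (3), $o$ becomes isolated in Definition 2.4, so (F2) requires $Z=\emptyset$.

Conversely, assume (1)–(3), and fix disjoint edges $HT,H'T'$. The graph $G$ is connected, and all edges at branching teeth are bridges. At each branching tooth keep two edges, including the one leading towards $H$ and the one leading towards $H'$ (these may coincide). Delete its other edges, and call the result $P$.

Each deleted edge is a bridge separating its handle from both $H$ and $H'$. Contracting the components of $P$ turns $G$ into a tree, which we root at the component containing $H$ and $H'$. Each deleted edge has its handle on the side away from the root. So all handles of the root component are intact. In every other component just one handle has lost an edge, and it has lost only one. Thus $P$ is a pruning.

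A handle that is not intact lies outside the root component. Any tooth adjacent to it in $P$ leads to $o$ or to an intact handle of its component. So Lemma 6.1(b) applies, unless $H$ and $H'$ meet the same teeth.

In that case these teeth lie on cycles and hence have degree two. Then there are just two handles and no pendent tooth. By (3), $o$ is deleted, and $G[HT,H'T']$ is connected. ∎

Every clique tree with at least two handles satisfies these hypotheses and conditions. For an example far from a tree, take any connected simple graph whose degrees are odd and at least three. Use a handle for each vertex, and for each edge a tooth meeting the handles of its two ends. There are no twins. So the inequality induces a facet exactly when the edges with nondegenerate teeth contain a spanning tree.

The next class places no restriction on the cycles of $G$. For a set $S$ of teeth, let $N(S)$ be the set of handles meeting a member of $S$.

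**THEOREM 6.3.** *Consider a proper system in which every handle meets a pendent tooth. Its inequality induces a facet if and only if* (F1) *holds, there are no twins, and*

$$\sum_{T\in S}(d(T)-2)\le|N(S)|-2\quad\text{for every nonempty set } S \text{ of branching teeth}. \tag{6.4}$$

PROOF. A pruning assigns to each branching tooth $T$ the $d(T)-2$ handles it loses, with no handle used twice. By Hall's theorem, a pruning with $H,H'$ intact exists exactly when

$$\sum_{T\in S}(d(T)-2)\le|N(S)\setminus\{H,H'\}|$$

for all sets $S$ of branching teeth. This holds for all pairs $H\ne H'$ exactly when (6.4) does.

In any pruning, each handle is connected to $o$ through its pendent tooth. No two handles meet exactly the same teeth. Now apply Lemma 6.1 and Theorem 2.5. ∎

Condition (6.4) takes one bipartite matching computation for each pair of handles. So both theorems give polynomial tests.

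## 7. Complexity of the general case.

**THEOREM 7.1.** *It is NP-complete to decide whether the inequality of a given bipartition system induces a facet of $Q_T^n$. This remains true if no tooth is degenerate and each tooth meets at most three handles.*

By Theorem 6.2, the problem is polynomial if each tooth meets at most two handles.

PROOF. 1. The prunings in (F2) form a polynomial certificate, so the problem is in NP. We reduce from satisfiability.

Given a formula in conjunctive normal form, add tautological clauses so that every literal occurs. Take three copies on disjoint sets of variables, and expand their disjunction into conjunctive normal form. The result $\psi$ has one clause for each triple of original clauses, and is satisfiable exactly when the original formula is. If it is satisfiable, some assignment makes literals of three different variables true in every clause.

2. Define a digraph $D$ with these vertices: two sinks $s_1,s_2$; a vertex $y_K$ for each clause $K$ of $\psi$; a vertex $r_\xi$ for each variable $\xi$; and vertices $p_i,b_i$ for each occurrence $i$ of a literal in a clause.

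For each literal $\ell$ of $\xi$, with occurrences $i_1,\dots,i_k$, introduce the directed cycle

$$\Gamma_\ell:\quad r_\xi\to p_{i_1}\to b_{i_1}\to\dots\to p_{i_k}\to b_{i_k}\to r_\xi .$$

The two cycles through $r_\xi$ form the *gadget* of $\xi$. For each occurrence $i$ in a clause $K$, add arcs $p_i\to y_K$ and $b_i\to s_1$. For each clause add $y_K\to s_1$ and $y_K\to s_2$. Every nonsink has two outneighbours, and the $\Gamma_\ell$ are the only directed cycles.

The handles of $G$ are the vertices of $D$. The teeth are as follows.

- For each nonsink $h$, a tooth $S_h$ is adjacent to $h$ and its two outneighbours.
- For each occurrence $i$ in a clause $K$, three teeth are adjacent to just $b_i$ and $y_K$.
- Each handle $s_j$, $r_\xi$, $p_i$ receives two or three pendent teeth, so that its degree is odd.

Here $d(b_i)=5$ and $d(y_K)=1+4|K|$. Realize $G$ with one node for each cell and one core node for each tooth. The system is proper and has no degenerate tooth. Since $G$ is connected, (F1) holds.

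Prunings correspond to injective maps $\sigma$ from nonsinks to handles, where $\sigma(h)$ is $h$ or an outneighbour of $h$. The tooth $S_h$ loses its edge to $\sigma(h)$.

3. *If* (F2) *holds, then $\psi$ is satisfiable.* There is a pruning with $s_1,s_2$ intact and $P^+$ connected. Its map $\sigma$ permutes the nonsinks, so the nontrivial cycles of $\sigma$ are among the $\Gamma_\ell$. At most one is used for each variable. Choose an assignment making the corresponding literals true.

Suppose a clause $K$ contains none of these literals. Then $\sigma$ fixes $y_K$, and fixes $p_i$ and $b_i$ for each occurrence $i$ in $K$. Consider $y_K$, these $b_i$, their teeth of degree two, and the teeth $S_{p_i}$. They form a component of $P$ with no intact handle and no pendent tooth. This contradicts the connectivity of $P^+$.

4. *If $\psi$ is satisfiable, then* (F2) *holds.* Fix an assignment as in part 1, and disjoint edges $HT,H'T'$. Call a variable *spoiled* if its gadget contains $H$ or $H'$.

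Every nonsink $h$ has directed paths to $s_1$ and to $s_2$ that share only $h$ and enter no gadget other than its own:

- From $y_K$, use its two arcs.
- From $p_i$, use $p_i,b_i,s_1$ and $p_i,y_K,s_2$.
- From $b_i$, use the arc to $s_1$. For the other path, follow its cycle to the next vertex $p_j$, and continue through a clause vertex to $s_2$.
- From $r_\xi$, enter both cycles. Continue from one first vertex to $s_1$ and from the other to $s_2$, as described for $p_i$.

By Menger's theorem, there are two vertex-disjoint directed paths from $\{H,H'\}$ to $\{s_1,s_2\}$ that avoid all unspoiled gadgets. Paths with one vertex are allowed.

Let $\sigma$ send each nonsink on these paths to its successor. Do the same on the cycles $\Gamma_\ell$ of the true literals of unspoiled variables. Let $\sigma$ fix all other nonsinks. This defines a pruning $P$ with $H,H'$ intact. Put $M=P[HT,H'T']$.

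In $M$, each $s_j$, $r_\xi$ and $p_i$ retains a pendent tooth, and so is connected to $o$. Each $b_i$ is connected to its clause vertex, since at most two of the three teeth of degree two between them are affected.

For a clause $K$, take true occurrences $i$ of three different variables. If the variable of $i$ is unspoiled, then $\sigma(p_i)=b_i$, so $y_K,S_{p_i},p_i$ is a path of $P$. Each of $H,H'$ rules out at most one of these three paths in $M$: it can spoil one variable, or it can equal $y_K$ and lose one edge. One path survives, so $y_K$ is connected to $o$.

Every tooth retains an edge to a handle or to $o$. Hence $M$ is connected. Theorem 2.5 completes the reduction. ∎

## 8. Concluding remarks.

The facets found here carry over to the monotone polytope $\tilde Q_T^n$, the convex hull of the incidence vectors of subsets of tours.

**COROLLARY 8.1.** *If a proper system satisfies* (F1) *and* (F2), *then (2.3) induces a facet of $\tilde Q_T^n$.*

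PROOF. Lemmas 6.2 and 6.3 of Grötschel and Pulleyblank (1986) give the following criterion. A facet inducing inequality $a^{\mathrm T}x\le a_0$ for $Q_T^n$ with $a\ge0$ also induces a facet of $\tilde Q_T^n$ if its support is not contained in a star, and its zero edges form a connected nonbipartite spanning graph which is not a star plus one edge.

The support of (2.3) contains a triangle inside each handle. Its zero edges are the free edges not inside a handle. Let a nondegenerate tooth $T$ meet two handles $H,H'$. Choose $t\in T^\circ$, $u\in H$ and $v\in H'$ in three different teeth. These nodes form a zero triangle. Each node outside $T$ has a zero edge to $t$, and each node of $T$ has one to $u$ or $v$. Finally, take nodes from three cells of $H$ and from three cells of $H'$. The zero edges between them contain a 6-cycle, so the zero graph is not a star plus one edge. ∎

Several questions remain. We have not determined when two bipartition systems induce the same facet, and we have not treated nested handles. When (F2) fails, the proof of Proposition 5.3 exhibits edges that lie in no tight tour, so their coefficients can be strengthened. Ladder inequalities carry this out for two twin handles. It would be interesting to know the resulting coefficients for general systems.
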